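# Near-Linear Time Inference in Multiply Sectioned Bayesian Networks of Bounded Treewidth, Using Beliefs over Few Variables

Claude

*Autonomous unpublished manuscript*

**Abstract—** Lazy inference in multiply sectioned Bayesian networks (MSBNs) is exact, but it can take exponential time even when the network is a tree. We present a randomized method that needs no triangulation. Suppose that the variables are binary and that the agents know a bound $w$ on the treewidth of the moral graph. Then exact and autonomous inference takes $2^{O(8^w)}s\log^4 s$ expected operations, where $s$ is the total size of the subdomains. A message over an interface $I$ carries $O(8^w|I|)$ probabilities, taken under one random virtual evidence. Each concerns at most $3(w+1)$ shared variables. For the given $w$, the distribution of the message depends only on the belief over $I$. The results assume exact real arithmetic and random real numbers, hold with probability one, and extend to many-valued variables. The time is doubly exponential in $w$, so the gain is asymptotic and concerns small treewidth with large interfaces.

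## I. INTRODUCTION

A multiply sectioned Bayesian network (MSBN) [21] divides a Bayesian network among cooperating agents. The framework asks for exact beliefs and for communication through beliefs over small sets of shared variables [20]. Inference should also be *autonomous*: between communications, an agent absorbs its own observations and answers queries without help.

Xiang, Jensen and Chen [19] proved exactness of two lazy methods (their Theorems 2 and 3). For $n$ agents and binary variables, both take time $O(nc2^q)$, where $c$ bounds the number of clusters in a runtime structure and $q$ bounds their size. The clusters come from a triangulation that eliminates private variables before shared ones. Hence $q$ can be proportional to the domain size although the treewidth is one, and the sets over which beliefs are sent are then no longer small. Jin and Wu [12] reduce repeated local propagation but retain such clusters.

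Several other lines of work are relevant. Low-rank tensor formats have been used to compress potentials [6]. Latent junction trees can be represented by marginals over few observed variables, given the tree and suitable rank conditions [15]. Finding a best variable order for a related format is NP-hard in general [3]. Cryptographic belief propagation [13] protects messages but does not shrink them.

In this paper we present *moment-based inference*. It keeps the exactness, the autonomy and the $2(n-1)$ messages of [19]. When the treewidth and the cardinalities have fixed bounds known to the agents, it adds three guarantees.

1. The expected number of arithmetic operations is near-linear in the size of the MSBN, however the domain is sectioned.
2. Each message has size linear in its interface, and the beliefs it lists concern a bounded number of variables.
3. No fill-ins or other structural data about subnets are exchanged. The receiver could have sampled the message itself from the interface belief.

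The third guarantee makes the first difficult, because an agent must find a usable structure from beliefs alone. Our main step (Proposition 4) shows that pairwise covariances under random virtual evidence suffice for this. The structure found can have exponentially larger dimension than the best one. A second encoding step removes that loss from the messages.

We use several known ideas. Proposition 2 is a form of rank concentration by shifting [1] and of cone-closed bases [9]. Proposition 5 is cross interpolation [2]. Our trees follow Oum and Seymour [14], with balancing as in Reed [16]. The cut routines draw on matroid augmentation [7], fast search for exchanges [4], sampling [8] and search over prefixes [17].

We assume familiarity with moralization, treewidth and potentials. Sections II and III review MSBNs and tree forms. Section IV studies beliefs under virtual evidence, and Section V builds the runtime structure. Section VI presents the method and the main theorem. Section VII compares the method with lazy inference, and Section VIII concludes.

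## II. OVERVIEW OF MULTIPLY SECTIONED BAYESIAN NETWORKS

Agent $i$ has a subdomain $N_i$ of the domain $\mathcal N$. The agents form a *hypertree*, in which those containing any given variable are connected. Adjacent agents share the *interface* $N_i\cap N_j$.

Each conditional probability table is held by one agent whose subdomain contains its family. An observation is a nonnegative potential on one variable, held by the observing agent. An agent merges its observations of the same variable. We call both kinds of potential *tables*, and we assume that the observations $e$ have positive probability.

The *interface belief* $\Phi_{i\to j}$ is the normalized marginal, onto $N_i\cap N_j$, of the product of all tables on $i$'s side of the hyperlink. In [19], the potentials sent from $i$ to $j$ multiply to this belief, up to a constant. Let $\theta_i$ be the product of the tables of agent $i$. Propagation in junction trees [18] gives

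$$\Phi_{i\to j}\propto\sum_{N_i\setminus N_j}\theta_i\prod_{l\ne j}\Phi_{l\to i},\qquad P(N_i\mid e)\propto\theta_i\prod_l\Phi_{l\to i},\tag{1}$$

where $l$ ranges over the agents adjacent to $i$.

We use the following parameters:

- $d\ge2$: a bound on the number of values of a variable.
- $w$: a bound on the treewidth of the moral graph of the whole network.
- $s=\sum_i|N_i|$, assumed to be at least 2.
- $R=d^{w+1}$, $k=2R$ and $g=16R^3$.

The agents know $d$ and $w$, but are given no tree decomposition. Adjacent agents agree on an order of their shared variables and values. All ties are broken by fixed rules based on such orders.

As in [19], an arithmetic operation is exact and has unit cost. We also allow tests for zero and uniform draws from finite sets and from $[1,2]$. The notation $O^*(\cdot)$ hides a factor $d^{O(R^3)}$.

## III. OVERVIEW OF TREE FORMS

Let $F$ be a real function of the variables $V$. For $Y\subseteq V$, arrange its values in a matrix whose rows are the configurations of $Y$ and whose columns are those of $V\setminus Y$. Denote its rank by $r(Y)$. Applying a linear map to one variable, for instance fixing it or summing it out, increases no such rank.

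For a disjoint union, pairs of basis configurations give spanning rows. Since $r(Y)=r(V\setminus Y)$, it follows that

$$r(Y\setminus Y')\le r(Y)\,r(Y')\qquad(Y'\subseteq Y).\tag{2}$$

A *tree on* $V$ is a rooted binary tree with leaf set $V$. We identify each node with the set of leaves below it. We call $F$ *thin* on a tree if $r(Y)\le R$ at every node $Y$.

*Proposition 1:* There is a tree on $\mathcal N$ with the following property. For every $V\subseteq\mathcal N$, the marginal onto $V$ of any product of distinct tables is thin on the tree induced on $V$.

*Proof:* Root a tree decomposition of width at most $w$. For each variable $v$, attach a new leaf bag $\{v\}$ to a bag containing $v$. Copy bags until every node has at most two children.

Consider a node with bag $C$, and let $Y$ be the set of variables whose new leaves lie below it. The domain of each table lies in a bag, and hence in $Y\cup C$ or in $(\mathcal N\setminus Y)\cup C$. A product of tables is therefore a sum of at most $d^{|C|}\le R$ matrices of rank one, one for each configuration of $C$. The distinct nonempty sets $Y$ form the required tree, because marginalization increases no rank. □

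A *tree form* of $F$, also called a hierarchical Tucker representation [11], assigns a vector to each value of each leaf and a bilinear map to each internal node. Evaluation from the leaves upward gives the scalar $F(x)$. The *dimension* of the form is the largest vector length. We call a form *small* if its dimension is at most $d^{2g}$ and its depth is $O(R\log s)$. Every table has a small form.

Two standard operations on a small form take time $O^*(|V|)$.

First, we may apply linear maps at the leaves, or fix or sum out any set of variables. Leafless branches are contracted and unary nodes are absorbed. This leaves a small form on the remaining variables.

Second, given weight vectors $\omega_v$, we may compute $\sum_xF(x)\prod_v\omega_v(x_v)$ by passing vectors upward. A downward pass then gives all the sums in which a single $\omega_v$ is replaced by a unit vector. We call the two passes a *sweep*.

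## IV. BELIEFS UNDER RANDOM VIRTUAL EVIDENCE

We begin with an example. Let a private binary root have shared binary children $x_1,\dots,x_p$. Each child equals 1 with probability $1/2$ or $2/3$, according to the value of the root. If the prior of the root is proportional to $(2^p,3^p)$, the interface belief is

$$\Phi(x)\propto1+2^{x_1+\dots+x_p}.\tag{3}$$

Eliminating the root joins all $p$ children. Yet across any bipartition the covariance matrix has rank one, and the rows belonging to one variable account for the dependence between the sides. We show that covariance rank always controls the number of variables needed in this way.

### A. Moments and Witness Sets

Let $F$ be a nonnegative, nonzero potential on $V$. Number the values of each variable from 0. An *atom* is a pair $(v,a)$ with $a\ne0$. An *event on* $Y$ is a set of atoms belonging to distinct variables of $Y$. Its *order* is its size. We write unions of events by juxtaposition.

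Draw $\lambda_{v,a}$ independently from $[1,2]$ for each atom, and put $\lambda_{v,0}=1$. These weights act as virtual evidence and define

$$P_\lambda(x)\propto F(x)\prod_v\lambda_{v,x_v}.$$

The *moment* $M(\alpha)$ is the probability under $P_\lambda$ that $x_v=a$ for all $(v,a)\in\alpha$. In particular, $M(\emptyset)=1$.

Identify an event with a configuration by writing 0 for each unmentioned variable. Up to a positive constant, $M$ arises from $F$ by an invertible linear map at each variable. Thus $M$ and $F$ have the same ranks, and their tree forms are converted into each other at the leaves.

For disjoint $A$ and $B$, let $M[A|B]$ be the matrix $(M(\alpha\beta))$ over the events on $A$ and on $B$. Let $M_U$ be the restriction of $M$ to events on $U$. Regard events as monomials in the atoms, ordered first by degree and then lexicographically. The *greedy basis* of a matrix consists of the rows that are not combinations of earlier rows.

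*Proposition 2:* With probability one, the following holds for all disjoint $A,B$ and every selection of columns of $M[A|B]$. The events in the greedy basis are closed under taking subsets.

*Proof:* Let $\hat F(y)=\sum_xF(x)\prod_vy_{v,x_v}$, with $y_{v,0}=1$. Then

$$M(\alpha)=\lambda^\alpha\,\partial_\alpha\hat F(\lambda)/\hat F(\lambda).$$

Up to nonzero scalings of rows and columns, our matrix is therefore $(\partial_\alpha\partial_\beta\hat F)$ evaluated at $\lambda$. These matrices have finitely many minors. With probability one, no minor that is a nonzero polynomial vanishes at $\lambda$. So we may compute the greedy basis over the field $\mathbb R(y)$.

Suppose that $\alpha$ is not in the basis. There are rational functions $t_\gamma$ such that, for every selected $\beta$,

$$\partial_\alpha\partial_\beta\hat F=\sum_{\gamma<\alpha}t_\gamma\,\partial_\gamma\partial_\beta\hat F.$$

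Let $c$ be an atom that extends $\alpha$ to a larger event on $A$. Differentiating by $y_c$ expresses row $\alpha c$ through the rows $\gamma$ and $\gamma c$. If $\gamma$ already mentions the variable of $c$, the latter derivative is zero. All remaining rows precede $\alpha c$. Hence $\alpha c$ is not in the basis. □

From now on we assume that this conclusion holds. The *witness set* $S(Y)$ consists of the variables whose atoms occur as rows of order one in the greedy basis of $M[Y|V\setminus Y]$.

Let $H$ be the covariance matrix of the atoms:

$$H[c,c']=M(cc')-M(c)M(c')$$

for atoms of distinct variables, and $H[c,c']=0$ otherwise. Put $h(Y)=\operatorname{rank}H[Y,V\setminus Y]$, where a set of variables stands for its atoms.

Pivoting on the entry $M(\emptyset)=1$ shows that $h(Y)+1$ is the rank of the part of $M[Y|V\setminus Y]$ whose rows and columns have order at most one. In particular, $h(Y)<r(Y)$.

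*Proposition 3:*

(a) The rows on $S(Y)$ span all rows of $M[Y|V\setminus Y]$.

(b) Every event in the greedy basis of $M[A|B]$ has order at most $\log_2\operatorname{rank}M[A|B]$.

(c) If $Y'\subseteq Y$, then $S(Y)\cap Y'\subseteq S(Y')$.

(d) Let $Y\subseteq X$ and $U\supseteq X\cup S(V\setminus X)$. Computing $h(Y)$ and the witness sets of $Y$ and of its complement in $M_U$ gives the same results as in $M$.

*Proof:* Every atom of a basis event is itself in the basis, which gives (a). A basis event of order $j$ has $2^j$ subsets in the basis, which gives (b). A dependence among rows on $Y'$ persists when the columns are restricted from $V\setminus Y'$ to $V\setminus Y$, which gives (c).

For (d), apply (a) to $V\setminus X$. In any moment, an event on $V\setminus X$ can be replaced by a fixed linear combination of events on $S(V\setminus X)$. Hence the columns on $U\setminus Y$ span those of $M[Y|V\setminus Y]$, and $S(Y)$ is unchanged. Events of order at most one are replaced by combinations of such events, so $h(Y)$ is unchanged. Finally, (c) gives $S(V\setminus Y)\subseteq U\setminus Y$. Restriction to $U$ thus deletes no basis row of $M[V\setminus Y|Y]$. □

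### B. Bounding Witness Sets by Covariance

The next bound holds for every subset $Y$, including those that cut across the unknown tree.

*Proposition 4:* Let $F$ be thin on some tree. For every $Y\subseteq V$, the greedy basis of $M[Y|V\setminus Y]$ has at most $2R^2h(Y)$ rows of order one. Consequently $|S(Y)|\le2R^2h(Y)$.

*Proof:* Let $L$ consist of the columns of order at most one of $M[V\setminus Y|Y]$. The number to be bounded is $\operatorname{rank}L-1$.

The greedy row basis of $L$ has exactly $h(Y)$ rows of order one. By Proposition 2, the entire basis consists of events on a set $T\subseteq V\setminus Y$ of at most $h(Y)$ variables. If $T$ is empty, then $\operatorname{rank}L=1$ and we are done.

Otherwise take a tree on which $F$ is thin. Group the nodes that meet $T$ by their intersection with $T$. There are $2|T|-1$ groups, and each is a chain. For each chain, let its *region* be its top node minus its bottom node.

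The regions avoid $T$. They also cover $V\setminus T$: if $v\notin T$, its lowest ancestor meeting $T$ lies in the same chain as that ancestor's child not containing $v$. By (2), every region $C$ has $r(C)\le R^2$.

Restrict $L$ to the rows on $T$, which preserves its rank. Each column has order at most one, so it is an event on some region $C$. The columns on $C$ now form a submatrix of $M[V\setminus C|C]$ and have rank at most $R^2$. Therefore $\operatorname{rank}L\le(2|T|-1)R^2$. □

### C. Recovering a Potential from Moments

*Proposition 5:* Fix a tree on $V$. For each node $Y$, choose spanning rows $E(Y)$ and spanning columns $E'(Y)$ of $M[Y|V\setminus Y]$, with $E(V)=\{\emptyset\}$. Suppose we know the entries in columns $E'(Y)$ and in the following rows:

- all rows, if $Y$ is a leaf;
- the rows $E(Y)$ and $E(Y_1)E(Y_2)$, if $Y$ has children $Y_1,Y_2$.

Then linear algebra on these entries, node by node, gives a tree form of $M$ of dimension $\max_Y|E(Y)|$.

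*Proof:* We construct vectors $u_Y(\alpha)$ such that

$$M(\alpha\beta)=\sum_{\gamma\in E(Y)}u_Y(\alpha)_\gamma M(\gamma\beta)\tag{4}$$

for all $\alpha$ on $Y$ and $\beta$ on $V\setminus Y$. A relation among rows that holds in the columns $E'(Y)$ holds in all columns. At a leaf we can therefore solve for $u_Y$ directly.

At an internal node, use (4) for both children. This writes row $\alpha_1\alpha_2$ as a combination of the rows $E(Y_1)E(Y_2)$, with coefficients bilinear in $u_{Y_1}(\alpha_1)$ and $u_{Y_2}(\alpha_2)$. Solve for those rows in terms of $E(Y)$ to obtain the bilinear map. At the root, (4) reads $u_V(\alpha)=M(\alpha)$. □

Define the *window* of an internal node $Y$ as

$$S(Y_1)\cup S(Y_2)\cup S(V\setminus Y),$$

and that of a leaf $Y$ as $Y\cup S(V\setminus Y)$. By Proposition 3(a), we may take for $E(Y)$ and $E'(Y)$ all events on the two witness sets. By part (c), the moments on the windows then determine $M$. In example (3), every window has at most three variables.

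## V. BUILDING THE RUNTIME STRUCTURE FROM BELIEFS

To multiply two potentials, an agent must represent them on the same tree. Throughout this section, $F$ and $G$ are nonnegative, nonzero potentials on $V$, given by small forms on possibly different trees. Both are thin on a common unknown tree $\tau$.

Subscripts distinguish the objects belonging to $F$ and $G$. Now let $H=H_F\oplus H_G$, so that each variable owns its atoms in both summands. For $Z\subseteq U\subseteq V$, put

$$f_U(Z)=\operatorname{rank}H[Z,U\setminus Z],\qquad f=f_V=h_F+h_G.$$

Then $f_U(Y\cap U)\le k$ for every node $Y$ of $\tau$.

### A. Minimum Cuts

For disjoint $A,B\subseteq U$, let $\mu(A,B)$ be the minimum of $f_U(Z)$ over $A\subseteq Z\subseteq U\setminus B$. We call a set attaining it a *minimizer*.

*Proposition 6:* The minimizers are closed under union and intersection. Given small forms of both moment potentials restricted to $U$, one can decide whether $\mu(A,B)\le k$. If so, one can find this value and the smallest and largest minimizers. The time is $O^*(|U|\log s)$, and the results are correct with probability one.

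*Proof:* Restrict $H$ to $U$ and consider the columns of $[\mathrm{Id}\mid H]$. If variable $v$ owns $b_v$ indices of $H$, it owns $2b_v$ of these columns. The columns owned by $Z$ have rank

$$\sum_{v\in Z}b_v+f_U(Z).\tag{5}$$

Thus $f_U$ is submodular, which proves the first claim.

*Augmentation.* Maintain a column basis $J$, initially the identity, in which each $v\notin A\cup B$ owns exactly $b_v$ columns. Let $t$ be the number of columns of $J$ owned by $A$, minus $\sum_{v\in A}b_v$. By (5), $t\le f_U(Z)$ for every feasible $Z$.

Draw an arc $v\to u$ if the expansion in $J$ of a nonbasic column of $v$ uses a column of $u$. Suppose that $B$ is reachable from $A$. Take a shortest path and make one column exchange for each of its arcs. The path has no shortcuts, so the matrix of exchange coefficients is triangular with nonzero diagonal. The result is again a basis. The counts outside $A\cup B$ are unchanged, and $t$ grows by one. We stop if $t$ exceeds $k$.

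If $B$ is unreachable, let $Z$ be the set reachable from $A$. Its columns are spanned by its own basic columns, so $f_U(Z)=t$. Any minimizer has the same spanning property and is therefore closed under arcs. Thus $Z$ is the smallest minimizer. Since $f_U$ is symmetric, exchanging $A$ and $B$ and complementing gives the largest.

*Search.* It remains to perform a breadth-first search in time $O^*(|U|\log s)$. Each expansion stays within one summand of $H$. We treat the summands separately, each on the tree of its own form.

In a sweep of the form of $M_F$, give variable $v$ the weight 1 at value 0 and the weight $\varepsilon x_{v,a}$ at value $a\ne0$. Take the coefficients of $\varepsilon$ in the upward and downward vectors as unknowns on the tree edges. They obey linear equations local to each node, with coefficients obtained from the sweep at $\varepsilon=0$. At leaf $v$ they give

$$\sum_cM_F((v,a)c)\,x_c\quad\text{and}\quad\sum_cM_F(c)\,x_c,$$

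where $c$ ranges over the atoms of other variables. These give $(H_Fx)_{v,a}$ by one more local equation. We thus have a linear system on the tree whose solutions correspond to the pairs $(x,H_Fx)$, and hence to the dependencies among the columns of $[\mathrm{Id}\mid H_F]$.

To expand a nonbasic column, set its coefficient to 1 and the other nonbasic coefficients to 0. These are equations at the leaves, and they make the solution unique.

Give each basic column an independent random real weight. Add one unknown on each edge: the weighted sum of the basic coefficients owned by undiscovered variables below that edge. These sums also obey local equations. Only finitely many sums can arise, so with probability one a sum vanishes only if all its terms do.

For each edge, store the affine space of values of its unknowns that are consistent with the equations below it. Gaussian elimination computes this space from those of the children in time $O^*(1)$. A change at one leaf requires recomputation along one path. The unique solution can likewise be read downward along any path.

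By following nonzero sums from the root, we either find an undiscovered variable in the expansion or learn that none exists. This costs $O^*(\log s)$. Each such step discovers a variable or finishes a column, so a search needs $O(d|U|)$ steps. At most $k+1$ searches are needed in each direction. □

### B. Balanced Cuts

The next algorithm works with $U=X$, where $p=|X|\ge2$. For given $A,B$, an ordered pair $(v,u)$ is *separated* if some minimizer contains $v$ but not $u$.

*Algorithm 1—BalancedCut:* Repeat the following trial until it returns a set.

(1) Draw $j$ from $\{0,\dots,k\}$, and draw $j$ independent pairs from $X^2$. Let $A$ contain their first members and $B$ their second members. Abandon the trial if $A\cap B\ne\emptyset$ or $\mu(A,B)>k$.

(2) Draw $\Theta(\log p)$ variables $u$. For each, find the largest minimizer avoiding $u$, if one exists. Keep the variables $v$ that are separated from at least $1/32$ of this sample.

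(3) By binary search, find the shortest nonempty prefix of the kept variables for which the smallest minimizer $Z$ containing that prefix has at least $p/128$ elements. Return $Z$ if it exists and $|X\setminus Z|\ge p/128$.

*Proposition 7:* BalancedCut returns $Z$ with $f_X(Z)\le k$ and $p/128\le|Z|\le127p/128$. Its expected time is $O^*(p\log^2s)$.

*Proof:* A trial makes $O(\log p)$ calls to Proposition 6, with $A$ or $B$ enlarged and the resulting value compared with $\mu(A,B)$. It suffices to show that a trial succeeds with probability $2^{-O(k)}$.

The tree induced by $\tau$ on $X$ has a node $Y$ with $p/3\le|Y|\le2p/3$. Call $(A,B)$ *consistent* if $A\subseteq Y\subseteq X\setminus B$, in which case $\mu(A,B)\le k$. Call it *loose* if at least $1/8$ of all pairs are separated.

Suppose that $(A,B)$ is consistent but not loose. With probability at least $2/9-1/8>1/11$, the next pair preserves consistency and is not separated. Adding such a pair increases $\mu$, which can happen at most $k$ times. Step (1) therefore gives a consistent, loose $(A,B)$ with probability at least $11^{-k}/(k+1)$.

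Assume that it does. Let $Z_v$ be the smallest minimizer containing $v$, when one exists. The variables separated from $v$ are exactly those outside $Z_v$. Looseness implies that at least $p/16$ variables $v$ have $|X\setminus Z_v|\ge p/16$.

Take a sufficiently large constant in step (2). By Hoeffding's inequality and a union bound, with probability at least $1/2$ all these variables are kept and every kept $v$ has $|X\setminus Z_v|\ge p/64$.

In that case the set $Z$ in step (3) exists. It is the union of the sets $Z_v$ over the prefix. All but the last of them together cover fewer than $p/128$ variables, and the last misses at least $p/64$. Hence $Z$ misses at least $p/128$. □

### C. Rebuilding Two Potentials on One Tree

*Algorithm 2—Rebuild:* Draw $\lambda$ and convert $F$ and $G$ to moment potentials. Build a tree recursively, starting at $X=V$. A call at $X$ holds forms of both moment potentials restricted to $U=X\cup W$, where

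$$W=S_F(V\setminus X)\cup S_G(V\setminus X).$$

If $|X|>1$, it does the following.

(1) If $f(X)\le3k$, obtain $Z$ by BalancedCut on $X$.

(2) Otherwise choose a column basis $\Omega$ of $H[X,W]$. Enumerate the bipartitions $(A,B)$ of the variables owning these columns. Select one in which each side owns more than $k$ of the columns and $\mu(A,B)\le k$ in $U$. Let $Z$ be its smallest minimizer.

(3) Make $X\cap Z$ and $X\setminus Z$ the children of $X$. Compute the witness sets of each child and of its complement, restrict the forms, and recurse.

Finally, tabulate the moments on each window and apply Proposition 5 to each potential. Convert the results back to $F$ and $G$.

*Proposition 8:* With probability one, Rebuild returns forms of positive multiples of $F$ and $G$ on one tree. The depth is $O(R\log s)$, all witness sets used have size at most $g$, and the dimension is at most $d^g$. The expected time is $O^*(|V|\log^3s)$.

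*Proof:* We first show that $f(X)\le4k$ at every node. At the root, $f(V)=0$. In step (1), each child has value at most $f(X)+f_X(Z)\le4k$.

In step (2), Proposition 3(d) gives $|\Omega|=f(X)>3k$. A single variable $v$ owns at most $f(\{v\})\le k$ of these independent columns. Hence a minimal node of $\tau$ owning more than $k$ columns owns at most $2k$. Its complement also owns more than $k$, so the required bipartition exists.

Let $\Omega_A$ be the columns owned by $A$. On the rows of $X$, every column outside $X$ is a combination of $\Omega$. Therefore

$$f(X\cap Z)\le|\Omega_A|+f_U(Z)\le|\Omega_A|+k<|\Omega|=f(X).$$

The same argument applies to $X\setminus Z$. In particular, neither child equals $X$.

At most $k$ consecutive splits on a path use step (2). Each split in step (1) shrinks the set by a constant factor, so the depth is $O(k\log s)$. By Proposition 4, each witness set has size at most $2R^2\cdot4k=g$. Proposition 5 then gives the forms.

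To find the witness sets in step (3), Proposition 3(d) lets us work in $U$. Only rows of order at most one matter, and their rank is at most $g+1$. Put independent random weight vectors on the variables of the column side, and the unit vector at 0 on the others. One sweep gives the resulting combination of columns in all these rows.

Product vectors span the whole tensor space. So, with probability one, each fresh combination enlarges the span until it is the full column space. Thus $g+1$ sweeps determine all dependencies among these rows, and hence the witness set.

The matrix $H[X,W]$ takes $O(dg)$ sweeps. Step (2) tries at most $2^{4k}$ bipartitions. The window of $X$ lies in $U$ and has at most $3g$ variables. By Propositions 6 and 7, the expected work at $X$ is $O^*(|X|\log^2s)$. The nodes at each depth are disjoint, and summing over depths proves the bound. □

The operation *Multiply* first extends two potentials to the union of their domains, by attaching balanced trees on which they are constant. It then calls Rebuild and takes tensor products at corresponding nodes. The result is a small form of their product, up to a positive constant. The output bounds of Rebuild do not depend on the input forms, so dimension and depth do not accumulate under repeated multiplication.

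## VI. MOMENT-BASED INFERENCE

### A. Messages

A form produced by Rebuild may have dimension $d^g$, which is too large for the message bound we want. However, its windows have only $O(g)$ variables. Within a window, we can find a thin tree by exhaustive search. We first group the windows, using a partition in the style of [10], so that their total size is linear.

*Algorithm 3—EncodeBelief:* Given a small form of an interface belief $\Phi$ on $I$, do the following.

(1) Run Rebuild with $F=G=\Phi$. Retain $\lambda$, the resulting tree $\sigma$ and the restricted forms.

(2) Start with each node of $\sigma$ as a separate part. While possible, merge two adjacent parts whose union has at most $2g$ nodes and at most three boundary edges.

(3) For each part, let $U$ be the union of its windows. Tabulate $M_U$, and find a tree on which it is thin by dynamic programming over the subsets of $U$.

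(4) On each such tree, use greedy bases for $E$ and $E'$ in Proposition 5. List the moments required there, with their row and column labels.

(5) Send $\lambda$, the tree $\sigma$ with its partition, the trees from step (3), and the lists.

*Proposition 9:* With probability one, the message lists at most $320R^3|I|$ moments, each of order at most $3\log_2R$. From it the receiver obtains a small form of $\Phi$ in time $O^*(|I|)$. Encoding takes expected time $O^*(|I|\log^3s)$. For given $d$ and $w$, the distribution of the message depends only on $\Phi$.

*Proof:* For a node $Y$ with children $Y_1,Y_2$, Proposition 3(c) gives

$$S(Y)\subseteq S(Y_1)\cup S(Y_2),\qquad S(I\setminus Y_1)\subseteq S(Y_2)\cup S(I\setminus Y).$$

Apply the first inclusion upward through a part and the second downward. All its windows are then covered by its own leaves and one witness set for each boundary edge. Hence $|U|\le5g$.

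Suppose that there are at least two parts. A part with at most two boundary edges can be prevented from merging with a neighbor only by size. So it is, or is adjacent to, a part with more than $g$ nodes. There are at most $2|I|/g$ large parts, and hence at most $8|I|/g$ parts with at most two boundary edges.

The parts form a tree, which has fewer nodes of degree three than leaves. Thus there are at most $16|I|/g$ parts, and $\sum|U|\le80|I|$. This last bound also holds for a single part.

Each $M_U$ is thin on the tree induced by Proposition 1, so step (3) succeeds. Its table comes from the form retained at the top node of the part. Computing the ranks of all subsets of $U$ and choosing a tree takes time $d^{O(g)}$.

The greedy bases on the chosen tree have at most $R$ members. Its fewer than $2|U|$ nodes therefore need at most $2R^3$ moments each, which gives the stated total. Each event joins at most three basis events, or one atom and one basis event. Proposition 3(b) bounds its order.

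The receiver applies Proposition 5 to recover each $M_U$, and tabulates it. It now knows all windows of $\sigma$. Greedy elimination on $M[Y\cap U|U\setminus Y]$ and its transpose recovers the two witness sets of each node $Y$ in the part, because this submatrix contains both greedy bases. A second application of Proposition 5 gives $M$. Undoing the maps at the leaves and normalizing gives $\Phi$.

Finally, every choice that affects the message is determined by $M$, by the discrete samples in BalancedCut, and by the agreed order. The augmenting paths and random column combinations may depend on the sender's form. Their outputs, which are minimum values, extreme minimizers and witness sets, do not, with probability one. Since $M$ is determined by $\Phi$ and $\lambda$, the last claim follows. □

### B. Communication

The *factors* of agent $i$ are its tables, the beliefs it has received, and the constant potential on $N_i$. It arranges them as the leaves of a balanced binary *product tree*. For a node $a$, let $V_a$ be the union of the domains below it, and let $F_a$ be the product of those factors.

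*Algorithm 4—CommunicateByMoments:* Choose any agent as the root of the hypertree.

(1) Proceed from the leaves inward. After decoding the messages of its children, each nonroot agent computes the $F_a$ by Multiply. It marginalizes the full product onto its parent's interface, normalizes, and sends the result by EncodeBelief.

(2) Proceed from the root outward. After decoding all incoming messages, each agent computes the $F_a$ for all its factors. It retains the normalized full product as its local belief.

(3) During the outward pass, the agent also sets $G_a=1$ at the root of its product tree. For a node $a$ with children $b,c$, it computes

$$G_b=\sum_{V_a\setminus V_b}G_aF_c$$

by Multiply and marginalization, and likewise $G_c$. If leaf $b$ holds the belief received from a child agent, it sends the normalized $G_b$ to that agent by EncodeBelief.

### C. Soundness and Complexity Analysis

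*Theorem 1:* Consider an MSBN whose variables have at most $d$ values and whose moral graph has treewidth at most $w$. Suppose that the agents know $d$ and $w$ and that the observations have positive probability. Put $R=d^{w+1}$. In the arithmetic model of Section II, CommunicateByMoments has the following properties, of which (a)–(c) hold with probability one.

(a) After $2(n-1)$ messages, every agent $i$ holds $P(N_i\mid e)$ exactly.

(b) Without further communication, an agent can absorb a local observation of positive probability in $d^{O(R^3)}\log s$ operations. It can compute the exact posterior of any configuration of $\ell$ local variables in $d^{O(R^3)}\ell\log s$ operations.

(c) A message over an interface $I$ lists $O(R^3|I|)$ labeled probabilities, each concerning at most $3(w+1)\log_2d$ shared variables. It also contains at most $d|I|$ virtual evidence weights and $O(|I|)$ indices describing trees.

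(d) The messages are independent, and the distribution of the one from $i$ to $j$ depends only on $\Phi_{i\to j}$, $d$ and $w$.

(e) The expected total number of operations is $d^{O(R^3)}s\log^4s$.

*Proof:* We argue by induction in the order of sending. The variables summed out behind a hyperlink occur in no table on the other side of it. Hence $F_a$ is, up to a positive constant, a marginal of a product of distinct tables.

By induction down the product tree, $G_a$ is proportional to the marginal onto $V_a$ of the factors not below $a$. The factors below $a$ mention no variable of $N_i\setminus V_a$. Thus $G_a$ and $G_aF_c$ are also marginals of products of distinct tables, up to positive constants.

All these potentials are nonzero, since the observations have positive probability. Proposition 1 makes them thin on trees induced by one common tree. This remains true after adding variables on which they are constant. Every call to Multiply and EncodeBelief therefore meets its assumptions.

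Propositions 8 and 9 and equation (1) now give (a) and (c). Each encoding uses fresh randomness, so Proposition 9 also gives (d).

For (b), the agent stores the upward vectors of its local form, with the accumulated observations as leaf weights. As in [5], changing one weight affects only a path to the root. A query temporarily multiplies $\ell$ weights by indicators and takes the ratio of the two root values. The depth is $O(R\log s)$, which gives the bounds.

For (e), the conditional tables have total domain size at most $(w+1)s$. The observations and the constant factors each contribute at most $s$. Each interface lies in the subdomain of its child agent, so the received beliefs contribute at most $2s$.

At any one level of the product trees, the sets $V_a$ therefore have total size $O((w+1)s)$ over all agents. There are $O(\log s)$ levels, and each node needs a constant number of calls to Multiply. Propositions 8 and 9 give the total $O^*(s\log^4s)$. □

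For binary variables, $R^3=8^{w+1}$, which gives the bounds in the abstract.

## VII. COMPARISON WITH LAZY INFERENCE

The methods of [19] represent an interface belief by products and quotients of tables over shared variables. No choice of triangulation gives such methods the bounds of Theorem 1.

*Proposition 10:* For every $p\ge1$, there is a binary two-agent MSBN with treewidth one and $s=3p+1$ that has the following property. Every representation of $\Phi_{1\to2}$ by products and quotients of tables over shared variables contains a table with $2^p$ entries.

*Proof:* Give agent 1 the network of example (3). Give agent 2 the shared variables and one private child of each. The moral graph is a tree.

Suppose that every table in the representation omits a shared variable. Pairing configurations that differ only in an omitted variable shows that each table contributes 1 to the alternating product over all configurations. The normalizing constant also cancels. Hence

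$$\prod_{x\in\{0,1\}^p}\bigl(1+2^{|x|}\bigr)^{(-1)^{|x|}}=1,$$

where $|x|$ is the number of ones. The factor at $x=0$ is 2, while all the other numerators and denominators are odd. This is a contradiction. □

On this family, lazy inference takes $2^{\Omega(s)}$ time and communication. Moment-based inference takes $O(s\log^4s)$ expected operations and sends $O(s)$ numbers.

Our messages also disclose no more than lazy ones. By Theorem 1(d), a receiver of the lazy message could sample ours. This statement concerns the contents of messages and does not cover their timing.

The virtual evidence cannot simply be omitted. A private chain of exclusive-or gates has treewidth two. Observing its output makes the uniformly distributed shared inputs have even or odd parity. The two resulting beliefs differ, yet their ordinary marginals agree on every proper subset of the interface.

## VIII. CONCLUSION

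For known, fixed bounds on treewidth and cardinality, exact and autonomous inference in an MSBN needs only a near-linear expected number of arithmetic operations. Its messages have linear size, list beliefs over a bounded number of variables, and reveal nothing beyond the interface beliefs. Covariances under random virtual evidence take the place of cooperative triangulation.

The method has limits. Message size is singly exponential in $w$, but the time factor $d^{O(R^3)}$ is doubly exponential, and we have not shown it to be optimal. Lazy inference remains preferable when its clusters are small. Our analysis counts exact arithmetic operations and does not address bit complexity or floating-point stability. We report no experiments.
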